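# The Price of Unequal Sample Sizes in Multi-Task and Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, a class that can be learned from noiseless data can also be learned from noisy data, and empirical risk minimization does both. We show that this fundamental theorem fails in multi-task learning when the tasks have training sets of different sizes. There are classes of $n$-task models whose noiseless minimax risk is $O(1/n)$, although every learner has constant excess risk under noise. Even without noise, every posterior supported on such a class can have constant risk. We characterize the sample sizes for which this happens. More generally, for all sample sizes, task weights and noise levels, we determine up to universal constants the largest minimax excess risk of a class with a given noiseless rate. The answer is an explicit fast-rate bound with one term for each scale of sample sizes. In meta-learning, we construct a fixed family that is learnable at rate $1/n$ in every noiseless environment, but is neither agnostically nor properly learnable.

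## 1 Introduction

Multi-task learning (MTL) fits models for several tasks at once, so that the data of one task can constrain the models of the others (Caruana, 1997; Baxter, 2000). Most of its theory concerns the *balanced* case, in which all training sets have the same size. That case behaves like single-task learning. For classifiers with a shared representation, one VC dimension governs learning both with and without noise (Aliakbarpour et al., 2024).

Fast-rate bounds connect these two regimes. They are of order one over the sample size when the best risk is small, and they degrade to the square-root rate as it grows. Their optimal form for one task was recently found by Mathiasen et al. (2026). For several tasks, fast rates have been obtained from local Rademacher complexities (Yousefi et al., 2018) and from PAC-Bayesian arguments (Guan and Lu, 2022).

Zakerinia and Lampert (2025) observed that the usual proofs lose their strength in the *unbalanced* case, where they give rates controlled by the smallest training set. They distinguished a task-centric from a sample-centric risk and proved PAC-Bayesian fast-rate bounds for both. They argued that unbalanced learning is statistically different, and asked whether more explicit fast rates exist. This leaves a basic question open: **does imbalance change what can be learned, or only how the bounds are proved?**

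We show that it changes what can be learned. Our main contributions are:

- **The exact condition on the sample sizes under which the fundamental theorem holds** (Theorem 3.1). Almost all tasks must lie on boundedly many scales.
- **An explicit fast-rate bound with a matching lower bound for every vector of sample sizes** (Theorem 3.3 and Corollary 3.4). The sample-centric risk pays nothing for imbalance. The task-centric risk can pay a factor $\log(m_{\max}/m_{\min})$.
- **A separation of noiseless from agnostic and proper meta-learning**, with the optimal dependence on the largest sample size (Section 4).

Separations of this kind are known for infinite label spaces. There, a single noiseless label can encode the target (Bartlett et al., 1996; Hopkins et al., 2024), and proper learners can fail (Daniely and Shalev-Shwartz, 2014). Our construction draws on both ideas, but uses only binary labels. Its new ingredient is a locking lemma, by which a data-rich task either is easy or reveals the labels of the poorer tasks. The impossibility results of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) concern a different question, namely adaptation to the unknown relevance of source tasks for one target.

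## 2 Background

**Multi-task learning.** Task $i\in\{1,\dots,n\}$ has a countable input space $\mathcal X_i$, a distribution $D_i$ on $\mathcal X_i\times\{0,1\}$, and $m_i\ge1$ examples from $D_i$. All examples are independent. A *class* $\mathcal H$ is a nonempty set of tuples $h=(h_1,\dots,h_n)$ of classifiers. It expresses how the tasks are related, for instance through a shared representation.

Let $\mathcal R_i$ be the probability of misclassification under $D_i$. For weights $w_i>0$ that sum to one, put
$$
\mathcal R(f)=\sum_i w_i\mathcal R_i(f_i),\qquad \mathcal R^*=\inf_{h\in\mathcal H}\mathcal R(h).
$$
The empirical counterpart is $\widehat{\mathcal R}$. In the terminology of Zakerinia and Lampert (2025), the risk is *task-centric* if $w_i=1/n$ and *sample-centric* if $w_i\propto m_i$. Distributions with $\mathcal R^*=0$ are *noiseless*.

**Learners.** A learner maps the data to a tuple $\hat f$ of possibly randomized classifiers. It is *proper* if it outputs a random element of $\mathcal H$. This covers empirical risk minimization (ERM) and every PAC-Bayesian posterior supported on $\mathcal H$, whichever prior and bound are used to select it.

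A class *has null inputs* if each $\mathcal X_i$ contains a point on which all $h_i$ agree, such as the origin for homogeneous linear classifiers. This condition is used only in lower bounds. The letters $c,C$ and the symbol $\asymp$ refer to universal positive constants.

**Fast rates for one task.** The following result is our point of comparison.

**Theorem 2.1 (Mathiasen et al., 2026).** *For a single-task class of VC dimension $V\ge1$ there is a learner that, given $m$ examples, satisfies with probability at least $1-\delta\ge1/2$*
$$
\mathcal R(\hat f)\le \mathcal R^*+C\big(\sqrt{\mathcal R^*\varepsilon}+\varepsilon\big),\qquad \varepsilon=\frac{V+\log(1/\delta)}{m}.
$$

Thus the noiseless rate $\varepsilon$ controls the rate at every noise level. Up to constants, the bound is equivalent to $\mathcal R(\hat f)\le(1+\eta)\mathcal R^*+C(1+1/\eta)\varepsilon$ for all $\eta>0$. We determine what replaces it for unbalanced tasks.

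## 3 Unbalanced multi-task learning

We first state when the classical theory survives. We then introduce the relevant dimension and give the sharp rates. All proofs are in Appendix A.

### 3.1 When the fundamental theorem fails

Consider size vectors $m^{(n)}\in\mathbb N^n$, $n\ge1$. Call them *clustered* if for every $\delta>0$ there is a $k$ with the following property: for every $n$, some $k$ intervals of the form $[2^j,2^{j+1})$ contain all but at most $\delta n$ entries of $m^{(n)}$. The intervals may depend on $n$.

Call a sequence of $n$-task classes $\mathcal H_n$ with null inputs *noiselessly learnable* if its task-centric minimax expected risk over noiseless distributions tends to zero.

**Theorem 3.1.** *The following are equivalent.*

1. *The sample sizes are clustered.*
2. *Every noiselessly learnable sequence satisfies $\sup_D\mathbb E\sup_{h\in\mathcal H_n}[\mathcal R(h)-\widehat{\mathcal R}(h)]\to0$.*
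3. *Every noiselessly learnable sequence has learners with $\sup_D[\mathbb E\mathcal R(\hat f)-\mathcal R^*]\to0$.*
4. *Every noiselessly learnable sequence is noiselessly learnable by proper learners.*

**Discussion.** Two groups of tasks with very different sizes are harmless. What matters is the number of occupied scales. For $m_i=2^i$ and $n\ge8$, Theorem 3.3 gives classes with noiseless minimax risk at most $8/n$ for which the risks in statements 3 and 4 stay above a universal constant. No sharper generalization bound can help a posterior on such a class, because its true risk is large.

### 3.2 A dimension for task-centric and sample-centric risks

A *position* is a pair $s=(i,k)$ with $k\le m_i$. Its *cost* is $a_s=a_i=w_i/m_i$, which is the weight of that example in $\widehat{\mathcal R}$. For a set $T$ of positions, write $a(T)=\sum_{s\in T}a_s$. All positions together cost $1$. Sample-centric costs are all equal, whereas task-centric costs are $1/(nm_i)$.

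A set $T$ is *$r$-shattered* if one can assign to each $s\in T$ an input $x_s$ of its task so that every $y\in\{0,1\}^T$ admits an $h\in\mathcal H$ with
$$
a(\{s\in T:h(x_s)\ne y_s\})\le r .
$$
Here $h(x_s)$ uses the classifier for the task of $s$. Let $d_r$ be the largest cost of an $r$-shattered set. We call $d=d(\mathcal H)=d_0$ the *weighted VC dimension*. For one task it equals $\min\{1,V/m\}$. Put $\bar d(0)=d$ and $\bar d(L)=\sup_{r\ge L}d_rL/r$ for $L>0$.

**Theorem 3.2.** *Every class has a learner with $\mathbb E\mathcal R(\hat f)\le2\bar d(L)$ whenever $\mathcal R^*\le L$, and with $\mathbb E\mathcal R(\hat f)\le d$ whenever $\mathcal R^*=0$. If the class has null inputs, then for every $L\ge0$,*
$$
\inf_{\hat f}\ \sup_{D:\ \mathcal R^*\le L}\mathbb E\mathcal R(\hat f)\ \ge\ \bar d(L)/8 .
$$

**Discussion.** With null inputs, the noiseless minimax risk lies between $d/8$ and $d$. So $d$ is the correct analogue of $V/m$. For equal costs, the Sauer–Shelah lemma implies that an approximately shattered set contains a large shattered subset. For unequal costs this is false, and that is the source of Theorem 3.1.

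### 3.3 Sharp fast-rate bounds

Fix $\eta\ge0$ and let $\rho=2+\eta$. For $j\in\mathbb Z$, *band* $j$ consists of the tasks with
$$
\rho^j\le \frac{m_i}{nw_i}<\rho^{j+1}.
$$
Let $\pi_j$ be their total weight. For the task-centric risk, $\pi_j$ is the fraction of tasks with $\rho^j\le m_i<\rho^{j+1}$. With the convention $1/0=\infty$, define
$$
\Psi_\eta(\varepsilon)=\sum_j\min\Big\{\pi_j,\ \sqrt{\varepsilon\pi_j},\ \Big(1+\frac1\eta\Big)\varepsilon\Big\}.
$$
Our main result shows that this is the optimal complexity term.

**Theorem 3.3.** *Fix any sample sizes, any weights and any $\eta\ge0$.*

*(a) Every class with $d(\mathcal H)\le\varepsilon$ has a learner such that, for all distributions,*
$$
\mathbb E\mathcal R(\hat f)\le(1+\eta)\mathcal R^*+C\,\Psi_\eta(\varepsilon).
$$

*If $8\max_ia_i\le\varepsilon\le1$, then each of the following holds for some finite class with null inputs and $d(\mathcal H)\le\varepsilon$.*

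*(b) For every learner there are distributions with $\eta\mathcal R^*\le\Psi_\eta(\varepsilon)$ and*
$$
\mathbb E\mathcal R(\hat f)\ge(1+\eta)\mathcal R^*+c\,\Psi_\eta(\varepsilon).
$$

*(c) For every proper learner there are noiseless distributions with $\mathbb E\mathcal R(\hat f)\ge c\sum_j\min\{\pi_j,\varepsilon\}$, where the bands are taken with $\rho=2$.*

**Corollary 3.4.** *For $8\max_ia_i\le\varepsilon\le1$ and every $L>0$,*
$$
\sup_{\mathcal H:\ d(\mathcal H)\le\varepsilon}\ \inf_{\hat f}\ \sup_{D:\ \mathcal R^*\le L}\big[\mathbb E\mathcal R(\hat f)-\mathcal R^*\big]\ \asymp\ \inf_{\eta\ge0}\big[\eta L+\Psi_\eta(\varepsilon)\big].
$$

**Discussion.** Without noise, the complexity $\varepsilon$ is paid once for all tasks. With noise, it is paid again in every band. A larger factor $1+\eta$ widens the bands, but reduces their number only logarithmically. The learner in (a) treats the bands separately, so (b) shows that in the worst case nothing is gained by sharing between them.

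The restriction on $\varepsilon$ is mild. If a class contains two different classifiers for a task of largest cost, it already has $d\ge\max_ia_i$.

The hard classes work as follows. A hypothesis can label every task almost arbitrarily. However, its choices on the poorer tasks *lock* a small pseudorandom set of inputs of each richer task to the label zero. A rich task that shows many ones therefore excludes nearly all labelings of the poorer tasks, while one that shows few ones is easy to predict. So only a few scales can be hard at once. Noise on the small locked sets removes this information, and then all scales are hard together.

### 3.4 Exchangeable classes

The hard classes give larger models to richer tasks. Some asymmetry is necessary for a qualitative failure.

**Proposition 3.5.** *Suppose the tasks share an input space and $\mathcal H$ is invariant under permutations of the tasks. For the task-centric risk, any sample sizes and any $\eta\ge0$, there is a learner with*
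$$
\mathbb E\mathcal R(\hat f)\le(1+\eta)\mathcal R^*+C\min\Big\{\sqrt d,\ \Big(1+\frac1\eta\Big)d\log\frac2d\Big\}.
$$

## 4 Meta-learning with unbalanced tasks

An environment $\tau$ is a distribution over pairs $(D,m)$ on a common input space. A meta-learner receives the training sets of $n-1$ independent tasks from $\tau$ and returns a learning algorithm. Its task-centric meta-risk $\mathcal R_M$ is the expected risk of that algorithm on a new task from $\tau$, given the new task's $m$ examples.

An *inductive bias* is a sequence $H=(H_m)_{m\ge1}$ of nonempty hypothesis classes, where $H_m$ is used for tasks of size $m$. For a family $\mathbb H$ of biases, put
$$
\mathcal R_M^*=\inf_{H\in\mathbb H}\mathbb E_{(D,m)\sim\tau}\inf_{h\in H_m}\mathcal R_D(h),\qquad
d^{(n)}=\mathbb E\; d\Big(\bigcup_{H\in\mathbb H}H_{m_1}\times\dots\times H_{m_n}\Big).
$$
The second expectation is over independent sizes from $\tau$, with weights $1/n$. A meta-learner is *proper* if its classifier for a task of size $m$ is a random element of $\bigcup_{H}H_m$.

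**Theorem 4.1.** *For every family and every $\eta\ge0$ there is a meta-learner such that, in every environment,*
$$
\mathbb E\mathcal R_M\le(1+\eta)\mathcal R_M^*+C\,\Psi_\eta(d^{(n)}),\qquad\text{where }\pi_j=\tau(\rho^j\le m<\rho^{j+1}).
$$
*If all sizes are at most $m_{\max}$, the last term is at most $C(1+\frac1\eta)\big(1+\frac{\log m_{\max}}{\log(2+\eta)}\big)d^{(n)}$.*

**Theorem 4.2.** *For every $0<\theta\le1/8$ and every integer $q\ge1$ there is a family $\mathbb H$ such that, for all $n$:*

*(a) Every environment has $d^{(n)}\le32q/n$, and some meta-learner has $\mathbb E\mathcal R_M\le32q/n$ whenever $\mathcal R_M^*=0$.*

*(b) Every meta-learner has $\mathbb E\mathcal R_M\ge1/4$ in some environment with $\mathcal R_M^*\le\theta$.*

*(c) Every proper meta-learner has $\mathbb E\mathcal R_M\ge1/8$ in some environment with $\mathcal R_M^*=0$.*

*The environments in (b) and (c) have sizes at most $\lceil256/\theta\rceil^{n/q}$.*

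**Discussion.** For $q=1$, one fixed family is noiselessly meta-learnable at rate $1/n$, uniformly over environments, and is neither agnostically nor properly meta-learnable. Taking $\theta=1/(8+8\eta)$ and $q\le n$ shows that the factor $\log m_{\max}/\log(2+\eta)$ in Theorem 4.1 is necessary.

## 5 Examples

**Equal costs.** Balanced tasks with equal weights form a single band. So do arbitrary tasks under the sample-centric risk. For $L\le1$, Corollary 3.4 gives $\varepsilon+\sqrt{L\varepsilon}$, as in Theorem 2.1. The next two examples concern the task-centric risk.

**A bounded range of sizes.** Let $m_{\max}/m_{\min}\le2^J$ with $J\ge1$. At most $2+J/\log_2(2+\eta)$ bands are occupied. Choosing $\eta=\sqrt{J\varepsilon/L}$ bounds the excess risk by a constant times
$$
\varepsilon+\sqrt{JL\varepsilon}+\frac{J\varepsilon}{\log(2+J\varepsilon/L)}. \tag{1}
$$
Suppose each of the sizes $2,4,\dots,2^J$ occurs equally often, $J\varepsilon\le1$ and $L\le1$. Then at least $\max\{1,J/(1+\log_2\rho)\}$ bands have weight at least $1/J$, and Corollary 3.4 shows that (1) is optimal. The last term has no balanced counterpart. Because of it, the noiseless rate is approached only logarithmically as the noise vanishes.

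**Zipf's law.** Let $m_i=\lfloor n/i\rfloor$ and $8/n\le\varepsilon\le1/2$. For $\rho\in\{2,3\}$ we have $\pi_j\asymp\rho^{-j}$ whenever $1\le\rho^j\le n$. Hence $\Psi_0(\varepsilon)\asymp\sqrt\varepsilon$, but $\Psi_1(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$. The standard rate is unaffected, while the fast rate acquires a logarithm that no learner can remove.

## 6 Conclusion

Unequal sample sizes can break the equivalence of noiseless, agnostic and proper learning. We identified the sample sizes for which they do so, and we determined the largest possible gap between noiseless and noisy rates.

Our results are oracle inequalities in expectation for binary classification. They are not numerical certificates that hold for all posteriors. The learners are not computationally efficient, and the one in Theorem 3.3 depends on $\eta$. The lower bounds in that theorem hold for every size vector but concern a worst-case class. For an individual class, Theorem 3.2 determines the minimax risk up to a constant factor. The corresponding question for its excess risk remains open.

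## A Proofs

### A.1 Auxiliary lemmas

**Lemma A.1 (Pajor, 1985).** *For finite $T$, every $F\subseteq\{0,1\}^T$ shatters at least $|F|$ subsets of $T$.*

**Lemma A.2.** *Let the costs in a set $T$ of positions be within a factor $\rho$ of each other. For any inputs $x_s$, labels $v_s$ and independent uniform signs $\xi_s$,*
$$
\mathbb E\max_{h\in\mathcal H}\sum_{s\in T}\xi_sa_s\mathbf 1[h(x_s)\ne v_s]\le C\rho\sqrt{d\,a(T)}.
$$

*Proof.* A subset of $\{0,1\}^T$ of VC dimension $V$ has unnormalized Rademacher average at most $C\sqrt{V|T|}$ (Devroye and Lugosi, 2001, Sections 3.2 and 4.3). Let $\bar a$ be the largest cost in $T$. By the contraction principle, inserting the costs multiplies this bound by at most $\bar a$. Finally, $V\le\rho d/\bar a$ and $|T|\le\rho\,a(T)/\bar a$. ∎

**Lemma A.3 (Chernoff bound).** *Let a finite set have positive weights that are at most $\alpha$ and sum to at most one. Select its elements independently, each with probability at most $p$. For $z\ge p$, the selected weight is at least $z$ with probability at most $(ep/z)^{z/\alpha}$.*

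*Proof.* By convexity, the selected weight $W$ satisfies $\mathbb Ee^{\lambda W/\alpha}\le\exp(p(e^\lambda-1)/\alpha)$ for $\lambda\ge0$. Apply Markov's inequality with $\lambda=\ln(z/p)$. ∎

### A.2 Upper bounds and Theorem 3.2

The lemmas of this section do not use that the weights sum to one. They therefore also apply to any subset of the tasks, with its part of the risk.

Let $P$ be the set of positions. Fix an input for each position, and let $F\subseteq\{0,1\}^P$ be the set of labelings produced by $\mathcal H$. Put
$$
\operatorname{dist}(v)=\min_{f\in F}a(\{s:f_s\ne v_s\}).
$$
A cube edge in direction $s$ has cost $a_s$. For $U\subseteq\{0,1\}^P$, let $\operatorname{edge}(U)$ be the total cost of the edges with both endpoints in $U$. Write $\widehat{\mathcal R}^*=\min_h\widehat{\mathcal R}(h)$, so that $\mathbb E\widehat{\mathcal R}^*\le\mathcal R^*$.

The next lemma is the one-inclusion method of Haussler et al. (1994), applied to the whole cube as in Long (1999), with costs added.

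**Lemma A.4.** *Let $\varphi\ge0$. Suppose that $\operatorname{edge}(U)\le\sum_{v\in U}\varphi(\operatorname{dist}(v))$ for all inputs and all $U$. Then some learner satisfies $\mathbb E\mathcal R(\hat f)\le\mathbb E\varphi(\widehat{\mathcal R}^*)$.*

*Proof.* Give vertex $v$ the capacity $\varphi(\operatorname{dist}(v))$. Every set of edges costs at most the total capacity of its endpoints. By the max-flow min-cut theorem, the cost of each edge can be split between its endpoints without exceeding any capacity. Fix such a splitting for every array of inputs.

To predict at an input $x$ of task $i$, choose a position $s$ of that task uniformly and replace its example by $x$ with an unknown label. The two possible labelings form an edge $\{v,v'\}$. Predict $v'_s$ with probability equal to the fraction of the edge assigned to $v$, and predict $v_s$ otherwise.

The probability of error is the fraction assigned to the true labeling. For each $s$, the modified data with the true label have the same law as the training data. Summing over $s$ with weights $w_i/m_i=a_s$ shows that $\mathbb E\mathcal R(\hat f)$ is the expected total cost assigned to the training labeling. That labeling has distance $\widehat{\mathcal R}^*$. ∎

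**Lemma A.5.** *For all inputs and all $U$, $\operatorname{edge}(U)\le\sum_{v\in U}d_{\operatorname{dist}(v)}$.*

*Proof.* We use shifting, as in Haussler (1995). The shift in direction $s$ changes coordinate $s$ of an element from $1$ to $0$, unless the result is already in the set. It is classical that this preserves cardinality and creates no new shattered set.

On each line in direction $s$, the result depends monotonically on the number of elements on that line. So shifting preserves inclusions and the number of edges in direction $s$. Two adjacent such lines with $p$ and $p'$ elements are joined by at most $\min\{p,p'\}$ edges, with equality after the shift. Hence the number of edges does not decrease in any direction.

List $U$ as $v^1,v^2,\dots$ by increasing distance, and let $U_k=\{v^1,\dots,v^k\}$. Apply the same shifts to all $U_k$ until no shift changes any of them. The resulting sets $U_k^*$ are nested and downward closed, and $U_k^*\setminus U_{k-1}^*$ is the indicator of a single set $T_k$.

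The set $T_k$ is shattered by $U_k^*$, and hence by $U_k$. It is therefore $\operatorname{dist}(v^k)$-shattered by $\mathcal H$. Counting the edges of the shifted set $U^*$ at their upper endpoints gives
$$
\operatorname{edge}(U)\le\operatorname{edge}(U^*)=\sum_ka(T_k)\le\sum_kd_{\operatorname{dist}(v^k)}.\qquad∎
$$

**Proof of Theorem 3.2.** Lemmas A.4 and A.5 give a learner with $\mathbb E\mathcal R(\hat f)\le\mathbb E\,d_{\widehat{\mathcal R}^*}$. If $\mathcal R^*=0$, this equals $d$. For $L>0$ we have $d_r\le(1+r/L)\bar d(L)$ for all $r$, which proves the upper bound.

For the lower bound, take $r\ge L>0$ and $\lambda=L/(2r)$. If $L=0$, take $r=0$ and $\lambda=1/2$. Let $T$ be $r$-shattered with cost $d_r$, and draw $y\in\{0,1\}^T$ uniformly. An example of task $i$ selects each of that task's positions $s\in T$ with probability $\lambda/m_i$, and then equals $(x_s,y_s)$. Otherwise it is the null input with its common label.

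For every $y$ we have $\mathcal R^*\le\lambda r\le L$. A given position $s$ is never selected with probability at least $1-\lambda\ge1/2$. In that case $y_s$ is independent of the data. So every learner has average risk at least $\lambda d_r/4$. Take the supremum over $r$. ∎

**Lemma A.6.** *If $T$ is $r$-shattered and its costs are within a factor $\kappa$ of each other, then $a(T)\le4d+4\kappa\ln(8\kappa)\,r$.*

*Proof.* Let $N(z)$ be the number of subsets of $T$ of cost at most $z$. By Lemma A.1, the class produces at most $N(d)$ labelings of $T$. Balls of radius $r$ around them cover the cube, so $2^{|T|}\le N(d)N(r)$.

For $\lambda>0$ we have $N(z)\le e^{\lambda z}\prod_s(1+e^{-\lambda a_s})$. Let $\bar a$ be the largest cost and $t_s=a_s/\bar a\in[1/\kappa,1]$. Use $\lambda=1/\bar a$ for $N(d)$ and $\lambda=\kappa\ln(8\kappa)/\bar a$ for $N(r)$. We have
$$
\frac{1+e^{-t_s}}2\le e^{-t_s/2+t_s^2/8}\le e^{-3t_s/8},\qquad 1+e^{-\kappa\ln(8\kappa)t_s}\le1+\frac1{8\kappa}\le e^{t_s/8}.
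$$
Taking logarithms gives $0\le d+\kappa\ln(8\kappa)r-a(T)/4$. ∎

**Lemma A.7 (one band).** *Consider tasks of total weight $\pi$ whose costs are within a factor $\rho=2+\eta$ of each other, and a class with $d\le\varepsilon$. Some learner satisfies*
$$
\mathbb E\mathcal R(\hat f)\le(1+\eta)\mathcal R^*+C\min\{\pi,\sqrt{\varepsilon\pi},(1+1/\eta)\varepsilon\}.
$$

*Proof.* First let $\rho\ge2^{10}$, and put $\kappa=\sqrt\rho\ge32$. Then $4\kappa\ln(8\kappa)\le\kappa^2-1=1+\eta$. Split the tasks into two parts, each with cost ratio at most $\kappa$. On each part, Lemma A.6 gives $d_r\le\min\{\pi,4\varepsilon\}+(1+\eta)r$. Apply Lemmas A.4 and A.5 to the two parts and add the bounds. The optimal risks of the parts sum to at most $\mathcal R^*$, and $\min\{\pi,\varepsilon\}$ is at most the minimum in the statement.

Now let $\rho<2^{10}$. We follow the random-half argument of Mathiasen et al. (2026, Lemma 2.1). Fix a nonempty $U$, and let $T_v$ be the set of directions of the edges of $U$ at $v$. Let $Q\subseteq P$ be uniformly random. For each $v$, choose $f\in F$ that minimizes the cost of its disagreements with $v$ on $Q$, breaking ties in a fixed order. Let $E_v=\{s:f_s\ne v_s\}$.

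The endpoints of an edge with direction $s\notin Q$ choose the same $f$, and exactly one of them disagrees with it at $s$. Therefore
$$
\tfrac12\operatorname{edge}(U)=\sum_{v\in U}\mathbb E\,a\big((E_v\cap T_v)\setminus Q\big).
$$
Put $\xi_s=-1$ on $Q$ and $\xi_s=1$ elsewhere. Then
$$
a\big((E_v\cap T_v)\setminus Q\big)\le a(E_v\cap Q)+\sum_{s\in T_v}\xi_sa_s\mathbf 1[s\in E_v].
$$
By the choice of $f$, the first term has expectation at most $\operatorname{dist}(v)/2$. Lemma A.2 bounds the expectation of the second.

Let $z=\operatorname{edge}(U)/|U|$, and let $\Delta$ be the mean of $\operatorname{dist}$ over $U$. The mean of $a(T_v)$ is $2z\le\pi$. Jensen's inequality gives
$$
z\le\Delta+C_1\sqrt{\varepsilon z}
$$
with a universal $C_1$. Thus $z\le\pi$ and $z\le\Delta+C_1\sqrt{\varepsilon\pi}$. For $\eta>0$ we also have
$$
C_1\sqrt{\varepsilon z}\le\frac\eta{1+\eta}z+C_1^2\Big(1+\frac1\eta\Big)\varepsilon,
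$$
which gives $z\le(1+\eta)\Delta+2^{10}C_1^2(1+1/\eta)\varepsilon$. Apply Lemma A.4 with the resulting affine function $\varphi$. ∎

**Proof of Theorem 3.3(a).** Apply Lemma A.7 to each band. The optimal risks of the bands sum to at most $\mathcal R^*$. ∎

### A.3 The locking lemma

**Lemma A.8.** *Let $0<\theta\le1$ and $\zeta=\theta/256$. Let $X_1,X_2,\dots$ be finitely or countably many disjoint, nonempty, finite sets with union $X$. Suppose that positive weights $\omega$ satisfy $\omega(X_j)\le1$ and*
$$
\omega(x')\le\zeta\,\omega(x)\qquad\text{for all }x\in X_j,\ x'\in X_{j+1}.
$$
*Then there are sets $Z(y)\subseteq X$, for $y\in\{0,1\}^X$, such that:*

1. *$\omega(Z(y)\cap X_j)\le\theta$ for all $y$ and $j$.*
2. *The functions*
$$
g^y(x,u)=\mathbf 1[\,y_x=u\text{ and }x\notin Z(y)\,],\qquad (x,u)\in X\times\{0,1\},
$$
*shatter no finite set of weight greater than $8$, where $(x,u)$ has weight $\omega(x)$.*

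*Proof.* Write $X_{\le i}=X_1\cup\dots\cup X_i$, $N_i=|X_{\le i}|$ and $\alpha_j=\max_{X_j}\omega$. For $l<j$ we have $\alpha_j\le\zeta^{j-l}\min_{X_l}\omega\le\zeta^{j-l}/|X_l|$. Hence
$$
\alpha_j\le\zeta^{j-1},\qquad \alpha_jN_i\le2\zeta^{j-i}\quad(i<j). \tag{2}
$$

*Choice of the locks.* This step is a weighted form of the standard random construction of dispersers. For $k\ge1$ put $p_k=\theta2^{-k-3}$ and $t_k=\lceil4k/p_k\rceil$. For each $i<j$ and each prefix $\sigma\in\{0,1\}^{X_{\le i}}$, let $Z_j(\sigma)$ contain each element of $X_j$ with probability $p_{j-i}$. All choices are independent. We claim that, with positive probability, the following hold for all $i<j$, where $k=j-i$.

- (L1) Every such $Z_j(\sigma)$ has weight at most $\theta2^{-k}$.
- (L2) For any $t_k$ distinct prefixes in $\{0,1\}^{X_{\le i}}$, the part of $X_j$ covered by none of their sets has weight at most $2^{-k}$.

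Fix $i<j$ and put
$$
\beta=\frac{p_k2^{-k}}{2\alpha_j}=\frac{\theta\,4^{-k}}{16\alpha_j}.
$$
By (2) and $4\zeta=\theta/64$, we have $\beta\ge2N_i$ and $\beta\ge4\cdot64^{j-2}$.

By Lemma A.3 and a union bound, (L1) fails with probability at most
$$
2^{N_i}(e/8)^{8p_k/\alpha_j}\le e^{N_i-\beta}\le e^{-\beta/2}.
$$
For $t_k$ fixed prefixes, the elements of $X_j$ are uncovered independently, each with probability at most $e^{-p_kt_k}$. Since $p_kt_k\ge4k$, we have $e\,2^ke^{-p_kt_k}\le e^{-p_kt_k/2}$. By Lemma A.3 and a union bound, (L2) fails with probability at most
$$
2^{N_it_k}e^{-\beta t_k}\le e^{-\beta/2}.
$$
The total failure probability is at most $\sum_{j\ge2}2(j-1)\exp(-2\cdot64^{j-2})<1$, which proves the claim.

Fix such an outcome and put
$$
Z(y)=\bigcup_{i<j}Z_j(y|_{X_{\le i}}).
$$
Summing (L1) over $k$ gives the first assertion.

*Shattered sets.* No $g^y$ equals one on both $(x,0)$ and $(x,1)$. So a shattered set projects injectively onto some $S\subseteq X$. Write $S_j=S\cap X_j$ and $s_i=|S\cap X_{\le i}|$.

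Fix $i<j$. Each of the $2^{s_i}$ labelings of the points over $S\cap X_{\le i}$ is produced by some $g^y$ that equals one on all points over $S_j$. On $X_{\le i}\times\{0,1\}$, the function $g^y$ depends only on $y|_{X_{\le i}}$. We thus obtain $2^{s_i}$ distinct prefixes $\sigma$ with $Z_j(\sigma)\cap S_j=\varnothing$. Let $\ell=\log_2(32/\theta)$, so that $t_k\le2^{\ell+2k}$. Then (L2) gives
$$
s_{j-k}\ge\ell+2k\quad\Longrightarrow\quad\omega(S_j)\le2^{-k}. \tag{3}
$$
This also holds trivially for $k=0$.

Let $i_0$ be the first index with $s_{i_0}\ge\ell$, or $i_0=\infty$ if there is none. The blocks before $i_0$ contain fewer than $\ell$ points of $S$, and points outside $X_1$ weigh at most $\zeta$. These blocks therefore contribute at most $1+\ell\zeta\le2$. Block $i_0$ contributes at most $1$.

Let $j$ be the $r$-th index after $i_0$ with $S_j\ne\varnothing$, and let $k=\lfloor r/3\rfloor$. At least $r-k\ge2k$ of these indices lie in $(i_0,j-k]$, so (3) applies. Altogether,
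$$
\omega(S)\le3+\sum_{r\ge1}2^{-\lfloor r/3\rfloor}=8.\qquad∎
$$

### A.4 Lower bounds

**Proof of Theorem 3.3(b).** Put $\varepsilon'=\varepsilon/8\ge\max_ia_i$ and $\theta=2^{-9}/\rho$.

*Step 1: groups.* Go through the bands in increasing order of $j$ and collect them into groups. Close a group as soon as its weight reaches $\varepsilon'$. At least one group is closed. Discard the remaining bands, whose total weight is less than $\varepsilon'$. For a group whose last band has weight $\pi$, put
$$
b=\max\Big\{1,\ \big\lfloor\min\{\pi/\varepsilon',(32\eta)^{-2}\}\big\rfloor\Big\}.
$$
The group contributes between $\sqrt b\,\varepsilon'$ and $48\sqrt b\,\varepsilon'$ to $\Psi_\eta(\varepsilon')$.

- For the lower estimate with $b=1$, each summand is at least $\min\{\pi_j,\varepsilon'\}$. With $b\ge2$, the last band alone suffices.
- For the upper estimate, the earlier bands contribute at most $\varepsilon'$. The last contributes at most $\varepsilon'(1+\min\{\sqrt{\pi/\varepsilon'},1/\eta\})\le\varepsilon'(1+32\sqrt{2b})$.

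*Step 2: cells.* From each group we select a *block* of disjoint *cells*, where each cell is a set of $b$ positions. For a cell $x$, put
$$
\omega(x)=\max_{s\in x}a_s/\varepsilon',\qquad\gamma_x=b^{-1/2},\qquad\operatorname{gain}(x)=\gamma_x\,a(x)\le\sqrt b\,\varepsilon'\omega(x).
$$
If $b=1$, order the positions of the group by decreasing cost. Take as cells the positions in the longest initial segment of cost at most $\varepsilon'$. This segment has cost at least $\varepsilon'/2$.

If $b\ge2$, then $\rho<3$. Let $\bar a$ be the largest cost in the last band, and let $k=\lfloor\varepsilon'/\bar a\rfloor\ge\varepsilon'/(2\bar a)$. The band has at least $\pi/\bar a\ge kb$ positions, each of cost at least $\bar a/3$. Form $k$ cells from them.

In both cases the block has $\omega$-weight at most one, and its gain lies between $\sqrt b\,\varepsilon'/6$ and $\sqrt b\,\varepsilon'$.

Keep every nineteenth block, choosing the residue class with the largest total gain. Call the kept blocks $X_1,X_2,\dots$ and their total gain $\Gamma$. By Step 1,
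$$
\Gamma\le\Psi_\eta(\varepsilon')\le49\cdot6\cdot19\,\Gamma,\qquad\text{so}\qquad c\,\Psi_\eta(\varepsilon)\le\Gamma\le\Psi_\eta(\varepsilon). \tag{4}
$$
At least eighteen bands separate consecutive kept groups, and $\rho^{-18}\le\theta/256$. So Lemma A.8 applies to the cells. In each block, the cells of $Z(y)$ have gain at most $\sqrt b\,\varepsilon'\theta$. Hence
$$
\operatorname{gain}(Z(y))\le6\theta\Gamma\qquad\text{for every }y. \tag{5}
$$

*Step 3: the class.* Call a position $s$ *used* if it lies in a kept cell, and denote that cell by $x(s)$. The inputs of task $i$ are a null input $\bot$ and the pairs $(s,u)$, where $s$ is a used position of the task and $u\in\{0,1\}$. Let $\mathcal H=\{h^y\}$, where
$$
h_i^y(\bot)=0,\qquad h_i^y(s,u)=g^y(x(s),u).
$$
Inputs shattered by $\mathcal H$ give distinct pairs $(x(s),u)$ that are shattered by the functions $g^y$. Each such input occupies a position of cost $a_s\le\varepsilon'\omega(x(s))$. Therefore $d(\mathcal H)\le8\varepsilon'=\varepsilon$.

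*Step 4: the distributions.* Draw $y$ uniformly. For each used position $s$ of task $i$, let $D_i^y$ give mass $1/(2m_i)$ to the input $(s,1)$. Its label equals $y_{x(s)}$ with probability $(1+\gamma_{x(s)})/2$. The remaining mass is on $(\bot,0)$. Every $f$ satisfies
$$
\mathcal R(f)\ge B+\frac12\sum_sa_s\gamma_{x(s)}\Pr[f(s,1)\ne y_{x(s)}],\qquad B=\frac14\sum_sa_s(1-\gamma_{x(s)}), \tag{6}
$$
where the sums run over used positions. Equality holds if $f$ predicts zero on the null inputs.

For each cell, either $\gamma_x=1$ or $\eta\le\gamma_x/32$. Thus $\eta B\le\Gamma/128$. The value $h^y(s,1)$ differs from $y_{x(s)}$ only on cells of $Z(y)$, so (5) gives $\mathcal R^*\le B+3\theta\Gamma$. Since $3\theta(1+\eta)\le1/128$, every $y$ satisfies
$$
(1+\eta)\mathcal R^*\le B+\Gamma/64,\qquad\eta\mathcal R^*\le\Gamma/64. \tag{7}
$$

We finish with Assouad's method. Let $b_{x,i}$ be the number of positions of task $i$ in cell $x$. If $y$ and $y'$ differ only at $x$, the Hellinger affinity of the two laws of the data is
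$$
\prod_i\Big(1-\frac{b_{x,i}}{2m_i}\big(1-\sqrt{1-\gamma_x^2}\big)\Big)^{m_i}\ge1-\frac{|x|\gamma_x^2}2=\frac12 .
$$
By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity (Tsybakov, 2009, Lemma 2.3). So every estimate of $y_x$ is wrong with probability at least $1/16$. By (6), every learner has average risk at least $B+\Gamma/32$. Together with (7) and (4), this proves (b). ∎

**Proof of Theorem 3.3(c).** Repeat Steps 1–3 with $\rho=2$ and with $b=1$ in every group. A group contributes at most $2\varepsilon'$ to $\sum_j\min\{\pi_j,\varepsilon'\}$, so now $\Gamma\ge c\sum_j\min\{\pi_j,\varepsilon\}$. The cells are single positions, and (5) still holds.

Draw $y$ uniformly. Let $D_i^y$ give mass $1/(2m_i)$ to the input $(s,1-y_s)$ for each used position $s$ of task $i$, and the rest to $\bot$. All labels are zero, so $h^y$ has risk zero.

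A proper learner outputs some $h^{\hat y}$. Position $s$ is absent from the data with probability at least $1/2$, so $\Pr[\hat y_s\ne y_s]\ge1/4$. If $\hat y_s\ne y_s$ and $s\notin Z(\hat y)$, the output errs at $(s,1-y_s)$. By (5), its average risk is at least $\frac12(\Gamma/4-6\theta\Gamma)\ge\Gamma/16$. ∎

### A.5 Consequences for multi-task learning

**Proof of Corollary 3.4.** The upper bound is Theorem 3.3(a). For the lower bound, abbreviate $\Psi_\eta=\Psi_\eta(\varepsilon)\in[\varepsilon,1]$.

We first note that $\Psi_{\eta/2}\le6\Psi_\eta$. Indeed, the summand is nondecreasing and subadditive in $\pi_j$, and at a fixed $\pi_j$ it at most doubles when $\eta$ is halved. Also, each band for $\eta$ meets at most three bands for $\eta/2$, because $(2+\eta/2)^2\ge2+\eta$.

The set $G=\{\eta>0:\eta L\ge\Psi_\eta\}$ is nonempty and has a positive infimum. Choose $\eta\in G$ with $\eta/2\notin G$. The distributions in Theorem 3.3(b) then have $\mathcal R^*\le L$ and force excess risk at least $c\Psi_\eta$. Finally,
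$$
\eta L/2+\Psi_{\eta/2}\le2\Psi_{\eta/2}\le12\Psi_\eta.\qquad∎
$$

**Proof of Theorem 3.1.** Assume statement 1. By Theorem 3.2, a noiselessly learnable sequence has $d=d(\mathcal H_n)\to0$. Symmetrization and Lemma A.2, applied to each dyadic band, give
$$
\mathbb E\sup_h[\mathcal R(h)-\widehat{\mathcal R}(h)]\le C\sum_j\min\{\pi_j,\sqrt{d\pi_j}\}\le C\big(\delta+\sqrt{kd}\big).
$$
Letting $n\to\infty$ and then $\delta\to0$ proves statement 2. The left side bounds the expected excess risk of ERM, so statement 2 implies statements 3 and 4.

Suppose statement 1 fails. Then there is a $\delta>0$ such that, for every $k\ge8$, some $m^{(n_k)}$ has weight more than $\delta$ outside its $k$ heaviest dyadic bands. Necessarily $n_k>k$, and each of these other bands has weight at most $1/k$. For $\varepsilon=8/k\ge8\max_ia_i$ we get
$$
\Psi_0(\varepsilon)\ge\sum_j\min\{\pi_j,\varepsilon\}\ge\delta.
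$$
Along a subsequence on which $n_k$ increases, use the classes from Theorem 3.3(b) with $\eta=0$, or those from Theorem 3.3(c). Use singleton classes for all other $n$. These sequences are noiselessly learnable by Theorem 3.2, and they violate statements 3 and 4 respectively. ∎

**Proof of Proposition 3.5.** Order the tasks so that $m_1\le\dots\le m_n$. For $1\le2^l\le n$, let $I_l=\{i\le n:2^l\le i<2^{l+1}\}$. Keep only $\mu_l=m_{2^l}$ examples of each task in $I_l$, so that all its costs become $1/(n\mu_l)$.

Consider a shattered set with $k_i\le\mu_l$ inputs in each task $i\in I_l$. By permutation invariance, we can move these tasks injectively to indices $i'\le2^l$, where $m_{i'}\le\mu_l$. Keeping $\min\{k_i,m_{i'}\}$ inputs of each gives
$$
d\ge\sum_{i\in I_l}\frac{\min\{k_i,m_{i'}\}}{nm_{i'}}\ge\sum_{i\in I_l}\frac{k_i}{n\mu_l}.
$$
So Lemma A.7 applies to $I_l$ with $\varepsilon=d$ and $\pi\le2^l/n$. Sum over $l$, using $\sum_l\sqrt{d2^l/n}\le C\sqrt d$ and $\sum_l\min\{2^l/n,d\}\le Cd\log(2/d)$. ∎

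### A.6 Meta-learning

**Proof of Theorem 4.1.** Insert the new task among the training tasks at a uniformly random index. Run the learner of Theorem 3.3(a) for the class $\bigcup_H\prod_iH_{m_i}$, and return its classifier for that index.

The tasks are independent and identically distributed, so the expected meta-risk equals the expected task-centric risk. Also $\mathbb E\mathcal R^*\le\mathcal R_M^*$. Each summand of $\Psi_\eta$ is jointly concave in $(\pi_j,\varepsilon)$, so Jensen's inequality gives the bound. For bounded sizes, at most $1+\log m_{\max}/\log\rho$ bands are occupied. ∎

**Proof of Theorem 4.2.** Let $\kappa=\lceil256/\theta\rceil$ and $\mu_j=\kappa^{j-1}$ for $j\ge1$. Apply Lemma A.8 to blocks with $|X_j|=4q\mu_j$ and weights $\omega=1/|X_j|$. The input space is $X\times\{0,1\}$.

Define a bias $H^y$ as follows. For $m=\mu_j$, the class $H^y_m$ contains only the function that equals $g^y$ on $X_j\times\{0,1\}$ and zero elsewhere. For other $m$, it contains only the zero function. Let $\mathbb H=\{H^y\}$.

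(a) A shattered set of the $n$-task class consists of distinct inputs that are shattered by the functions $g^y$. An input over $X_j$ must belong to a task of size $\mu_j$, so it costs $1/(n\mu_j)=4q\omega/n$. Hence $d\le32q/n$ for every size vector. Now use the reduction from the proof of Theorem 4.1 with the learner of Theorem 3.2.

(b) Let $J=\lceil n/q\rceil$ and draw $y$ uniformly. The environment chooses $j\le J$ uniformly, sets $m=\mu_j$, and lets $D$ be uniform on the examples $((x,1),y_x)$ with $x\in X_j$. By Lemma A.8, $\mathcal R_M^*\le\theta$.

Given the block $j$ of the new task, the test point $x$ occurs in one of the $n$ training sets with probability at most
$$
\frac{\mu_j\,(1+(n-1)/J)}{4q\mu_j}\le\frac12 .
$$
Otherwise $y_x$ is independent of the data. So the average meta-risk is at least $1/4$.

(c) Use the examples $((x,1-y_x),0)$ instead, so that $\mathcal R_M^*=0$. On block $j$, a proper meta-learner outputs some $g^{\hat y}$. As in (b), $\hat y_x\ne y_x$ with probability at least $1/4$. This causes an error unless $x\in Z(\hat y)$, which has probability at most $\theta$. So the average meta-risk is at least $1/4-\theta\ge1/8$.

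In both environments the largest size is $\kappa^{J-1}\le\kappa^{n/q}$. ∎
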